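\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}
\usepackage{algorithmic,algorithm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}

\title{The Worst-Case Order of the Two-Variable Semidefinite Relaxation Gap, with Applications to Beamformed Alamouti Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-min-fair design of the beamformed Alamouti amplify-and-forward scheme is a two-variable fractional quadratically constrained quadratic program (QCQP) with $M$ users, rank-one signal matrices and $J$ convex power constraints. Wu, So, Pan and Ma showed that Gaussian randomization retains a fraction $\Omega(\max\{1/M,\omega/\sqrt M\}/\log 2J)$ of the value $\theta^\star$ of its semidefinite relaxation (SDR). Here $\omega$ measures how evenly the SDR solution divides each user's signal between the two variables. We give a randomized rounding that retains $\Omega(\max\{1/M,\sqrt{\omega/(M\log 2J)}\})$ in expected polynomial time. For this class of QCQPs, we prove that no better order is possible relative to $\theta^\star$, for any $M$, $J$ and $\omega$. We then ask whether relay networks need the parameter $\omega$. For MIMO relays with $G$ multicast groups, we obtain the fraction $\Omega(1/\sqrt{\nu M\log 2J})$ with $\nu\le 1+\min\{G,1/\theta^\star\}$, whatever the value of $\omega$. If every constraint counts the forwarded noise as well as the signal, $\nu$ can be replaced by $\log(1+\nu)$. For distributed relays no such result holds: four relays and two groups can force the fraction down to $O(1/M)$.
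\end{abstract}

\section{Introduction}

A network of amplify-and-forward (AF) relays can carry several multicast streams between terminals that have no direct link. If the relays share their received signals, they act as one MIMO relay. If they share only channel information, they form a distributed relay network. In both cases, a standard design goal is to maximize the smallest signal-to-interference-plus-noise ratio (SINR) of $M$ users under $J$ power constraints. This is a nonconvex fractional quadratically constrained quadratic program (QCQP). It is usually treated by solving a semidefinite relaxation (SDR) and rounding the solution.

The loss in the rounding step has been studied for some time. With one beamformer and one power constraint, Gaussian randomization retains a fraction $\Omega(1/M)$ of the SDR value \cite{LSTZ,CLC}, and this order is tight \cite{LSTZ}. With $J$ constraints the published guarantee is $\Omega(1/(M\log J))$ \cite{WLSM}. Rounding to a higher rank improves the exponent of $M$ \cite{SYZ}. The Alamouti code makes rank two available in practice, and gives $\Omega(1/\sqrt M)$ for one constraint \cite{WMS} and $\Omega(1/(\sqrt M\log J))$ for several \cite{Ji}. Schad, Law and Pesavento applied rank-two beamforming to single-group relaying \cite{Schad}.

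The closest work to ours is that of Wu, So, Pan and Ma \cite{WSPM}, who introduced the beamformed Alamouti (BFA) AF scheme for multigroup relaying. Its two beamformers see different channels, so the design problem has two variables rather than one variable of rank two. Their main theorem gives the fraction $\Omega(\max\{1/M,\omega/\sqrt M\}/\log J)$. The parameter $\omega\in[0,1/2]$ is the smallest share of a user's signal that either variable carries in the SDR solution. It is known only after the SDR has been solved, and it can vanish. They remove it for networks with a single group.

In this paper we determine the worst-case order of the SDR gap of the two-variable problem. The optimal fraction is
\begin{equation}\label{eq:order}
\Theta\left(\max\left\{\frac1M,\ \sqrt{\frac{\omega}{M\log J}}\right\}\right),
\end{equation}
and a randomized algorithm attains it (Theorems~\ref{thm:main} and~\ref{thm:tight}). Thus the dependence on both $\omega$ and $\log J$ improves to a square root. For MIMO relays with any number of groups, we also give guarantees that do not involve $\omega$ (Theorem~\ref{thm:mimo}). They have the optimal order when the number of groups is bounded or the SDR value is bounded away from zero. In the remaining cases we do not know whether they are optimal. For distributed relays, we show that the square-root dependence on $M$ can fail with two groups (Proposition~\ref{prop:dist}).

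Our rounding draws only the first beamformer at random. It then chooses the second to serve the users whom the first has left weak. This follows the alteration method of probabilistic combinatorics \cite{AS}. The second step rests on Ball's complex plank theorem \cite{Ball}, and the term $1/M$ in \eqref{eq:order} is a direct consequence of that theorem. The new points are the second term, its optimality, and the results on relay networks.

Section~\ref{sec:model} sets up the problem and recalls the known bound. Section~\ref{sec:main} presents the rounding and its analysis. Section~\ref{sec:special} treats the two relay architectures, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

We write $\bm A\bullet\bm B=\Tr(\bm A^H\bm B)$, $(t)_+=\max\{t,0\}$ and $\jj=\sqrt{-1}$. The $a$th coordinate vector is ${\bf e}_a$. For a vector or matrix $\bm Y$, we put $\bm Y^{(1)}=\bm Y$ and let $\bm Y^{(2)}$ be its entrywise conjugate. Inside asymptotic notation, $\log J$ stands for $\ln(8J)$, and all implied constants are absolute. Running times assume exact real arithmetic and exact sampling, with the SDR solution given.

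\section{System Model and the Beamformed Alamouti Scheme}\label{sec:model}

\subsection{The BFA AF Scheme}

We use the model of \cite{WSPM}. There are $L$ relays and $G$ sources, each with a nonempty group of users. Source $k$ has power $P_k>0$ and channel $\bm f_k\in\C^L$ to the relays. The relay noise has a diagonal covariance $\bm\Sigma\succ\bm0$, so the relays receive a signal with covariance
\[
\bm R=\sum_{k=1}^GP_k\bm f_k\bm f_k^H+\bm\Sigma .
\]
The relays Alamouti-encode this signal with two $L\times L$ weight matrices $\bm V_1,\bm V_2$. These are arbitrary for a MIMO relay and diagonal for distributed relays. Let $\bm g_i$ be the channel to user $i$, divided by the standard deviation of that user's noise. If user $i$ is in group $k$, its SINR is $A_i/(1+C_i)$, where
\begin{equation}\label{eq:sinr}
A_i=\sum_{p=1}^2P_k\big|\bm g_i^H\bm V_p\bm f_k^{(p)}\big|^2,\qquad
C_i=\sum_{p=1}^2\bm g_i^H\bm V_p\bm R^{(p)}\bm V_p^H\bm g_i-A_i .
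\end{equation}

\subsection{Generalized Power Constraints}

We distinguish two kinds of constraint, each specified by a matrix $\bm Q_j\succeq\bm0$.
\begin{itemize}
\item[1)] A \emph{radiated-power constraint} is $\sum_p\bm Q_j\bullet\bm V_p\bm R^{(p)}\bm V_p^H\le1$. Total and per-relay power limits have this form. So does an interference temperature limit that counts all the power reaching a primary user.
\item[2)] A \emph{signal-only constraint} has $\bm R-\bm\Sigma$ in place of $\bm R$. The interference temperature constraints in \cite[Tables I and II]{WSPM} have this form, since they leave out the forwarded noise.
\end{itemize}

\subsection{A Unified Design Problem and Its Relaxation}

Collect the free entries of $\bm V_p$ in $\bm w_p\in\C^d$, and put $\bm w=(\bm w_1,\bm w_2)$. For a pair $\bm W=(\bm W_1,\bm W_2)$ of positive semidefinite matrices, a \emph{form} is a function $Q(\bm W)=\bm Q\bullet\bm W_1+\bm Q'\bullet\bm W_2$ with $\bm Q,\bm Q'\succeq\bm0$. We abbreviate $Q(\bm w_1\bm w_1^H,\bm w_2\bm w_2^H)$ to $Q(\bm w)$. The quantities $A_i$ and $C_i$ are forms, as are the left-hand sides $D_j$ of the constraints. Moreover,
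\begin{equation}\label{eq:rankone}
A_i(\bm w)=|\bm a_{i,1}^H\bm w_1|^2+|\bm a_{i,2}^H\bm w_2|^2
\end{equation}
for some vectors $\bm a_{i,p}$. With $\theta=\min_{i\le M}A_i/(1+C_i)$, the design problem and its relaxation are
\begin{align*}
&(\mathrm{R2BF})&&\max_{\bm w}\ \theta(\bm w)\quad\text{subject to}\quad D_j(\bm w)\le1,\ \ j=1,\dots,J,\\
&(\mathrm{R2SDR})&&\max_{\bm W_1,\bm W_2\succeq\bm0}\ \theta(\bm W)\quad\text{subject to}\quad D_j(\bm W)\le1,\ \ j=1,\dots,J.
\end{align*}
Until Section~\ref{sec:special}, the forms are arbitrary apart from \eqref{eq:rankone}. We assume that (R2SDR) has an optimal solution $\bm W^\star$ with value $\theta^\star>0$. Since $\theta^\star$ is at least the optimal value of (R2BF), a guarantee relative to $\theta^\star$ also holds relative to the best beamformers.

For $\theta(\bm W)>0$, define the signal shares and the \emph{balance} of $\bm W$ by
\[
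\alpha_i=\frac{A_i(\bm W_1,\bm0)}{A_i(\bm W)},\qquad \omega(\bm W)=\min_i\min\{\alpha_i,1-\alpha_i\}.
\]
The bound that we improve is the following.

\begin{Prop}[{\cite[Theorem 1b)]{WSPM} and its proof}]\label{prop:old}
Let $\omega=\omega(\bm W^\star)$. With probability at least $1-(7/8)^N$, the best of $N$ Gaussian randomizations is a feasible $\widehat{\bm w}$ with
\[
\theta(\widehat{\bm w})\ge\frac{\max\{\omega/(7\sqrt M),\,1/(8M)\}}{2\ln(16J)+1}\,\theta^\star .
\]
\end{Prop}

\section{Sharp Approximation Bounds for the Two-Variable SDR}\label{sec:main}

\subsection{Sampling One Beamformer and Repairing with the Other}

Ball's theorem \cite{Ball} states that for unit vectors $\bm u_i\in\C^d$ and demands $q_i\ge0$, some $\bm x$ has $\|\bm x\|^2\le\sum_iq_i$ and $|\bm u_i^H\bm x|^2\ge q_i$ for all $i$. The following weaker form is enough for a subroutine. Its proof uses the weighted product and the subharmonicity argument from Ortega-Moreno's proof of Ball's theorem \cite{OM}.

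\begin{Lemma}\label{lem:plank}
Given unit vectors $\bm u_1,\dots,\bm u_M\in\C^d$ and demands $q_1,\dots,q_M\ge0$, one can find in expected polynomial time an $\bm x$ with $\|\bm x\|^2\le4\sum_iq_i$ and $|\bm u_i^H\bm x|^2\ge q_i$ for all $i$.
\end{Lemma}

Throughout the rest of the paper, let
\[
\lambda=2\ln(8J).
\]
Algorithm~\ref{alg:1} is based on the following observation. A Gaussian first beamformer may use $\lambda$ times its SDR power. Any second beamformer $\bm W_2^{1/2}\bm y$ with $\|\bm y\|^2\le\lambda$ stays within the same factor, for all constraints at once. This allowance can be spent on the users whom the first beamformer missed.

\begin{algorithm}[t]
\caption{Sample-and-Repair Rounding for (R2BF)}\label{alg:1}
\begin{algorithmic}[1]
\STATE input: a feasible $\bm W$ with $\theta(\bm W)>0$, its shares $\alpha_i$ and balance $\omega$, and $N\ge1$
\STATE let $\bm u_{i,p}$ be the unit vector along $\bm W_p^{1/2}\bm a_{i,p}$ (arbitrary if this vector is zero)
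\STATE for $p=1,2$, get $\bm x_p$ from Lemma~\ref{lem:plank} with the vectors $\bm u_{i,p}$ and all demands equal to $1/(4M)$; record $(\bm W_1^{1/2}\bm x_1,\bm W_2^{1/2}\bm x_2)$
\IF{$\omega>0$}
\STATE set $\rho=\sqrt{\omega/(18M\lambda)}$
\FOR{$N$ independent trials}
\STATE draw $\bm x\sim\CN(\bm0,\bm I)$ and set $\bm\xi=\bm W_1^{1/2}\bm x$
\STATE for each $i$, set $\mu_i=\max\{\lambda,\ C_i(\bm\xi,\bm0)/C_i(\bm W_1,\bm0)\}$, with $0/0=0$
\STATE for each $i$, set $q_i=(\rho\mu_i-\alpha_i|\bm u_{i,1}^H\bm x|^2)_+/(1-\alpha_i)$
\STATE get $\bm y$ from Lemma~\ref{lem:plank} with the vectors $\bm u_{i,2}$ and the demands $q_i$
\STATE record $\lambda^{-1/2}(\bm\xi,\bm W_2^{1/2}\bm y)$ if it is feasible
\ENDFOR
\ENDIF
\STATE output: the recorded pair $\widehat{\bm w}$ with the largest $\theta$
\end{algorithmic}
\end{algorithm}

\subsection{The Approximation Bound and Its Optimality}

Two questions arise: how much of the SDR value does Algorithm~\ref{alg:1} retain, and could another rounding retain more? The first is answered by our main theorem.

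\begin{Theorem}\label{thm:main}
Let $\bm W$ be feasible for (R2SDR), with $\theta(\bm W)>0$ and balance $\omega$. Algorithm~\ref{alg:1} runs in expected polynomial time and returns a feasible $\widehat{\bm w}$ for (R2BF) such that
\begin{itemize}
\item[a)] $\theta(\widehat{\bm w})\ge\theta(\bm W)/(4M)$ almost surely;
\item[b)] with probability at least $1-2^{-N}$,
\[
\theta(\widehat{\bm w})\ge\frac16\sqrt{\frac{\omega}{M\ln(8J)}}\ \theta(\bm W).
\]
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{app:main}. For $\bm W=\bm W^\star$, part a) exceeds the corresponding term of Proposition~\ref{prop:old} by the factor $4\ln(16J)+2$. Part b) exceeds the other term by
\[
\frac{7(2\ln(16J)+1)}{6\sqrt{\omega\ln(8J)}}=\Theta\left(\sqrt{\frac{\log J}{\omega}}\right).
\]
Both factors are larger than $7$ for all $J\ge1$ and $0<\omega\le1/2$. The next theorem, proved in Appendix~\ref{app:tight}, answers the second question.

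\begin{Theorem}\label{thm:tight}
There is an absolute constant $c_0$ with the following property. For all $M\ge8$, $J\ge1$ and $\omega\in(0,1/2]$, there is an instance of (R2BF) with $M$ users and $J$ constraints whose relaxation has an optimal solution of balance $\omega$, and in which every feasible $\bm w$ satisfies
\[
\theta(\bm w)\le c_0\max\left\{\frac1M,\ \sqrt{\frac{\omega}{M\ln(8J)}}\right\}\theta^\star .
\]
\end{Theorem}

\noindent\emph{Remark 1:} Theorem~\ref{thm:tight} bounds the gap between (R2BF) and (R2SDR). It therefore limits every guarantee stated relative to $\theta^\star$, regardless of running time. It is not a hardness result for approximating (R2BF) itself. We also leave unchanged the exactness statement for $M+J\le5$ in \cite[Theorem 1a)]{WSPM}.

\noindent\emph{Remark 2:} The second variable improves the worst-case order once $\omega$ is much larger than $(\log J)/M$. Proposition~\ref{prop:old} shows a benefit only when $\omega$ is much larger than $1/\sqrt M$.

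\section{Relay Networks: Bounds That Do Not Depend on the Balance}\label{sec:special}

We now return to the forms in \eqref{eq:sinr}. For one group, a phase rotation makes the two variables interchangeable \cite{Schad}, \cite[Section IV]{WSPM}. With more groups, the two architectures behave differently.

\subsection{Multigroup Multicasting for MIMO Relay Networks}

Let $r\le\min\{G,L\}$ be the dimension of the span of $\bm f_1,\dots,\bm f_G$, and put
\[
\nu=1+\min\{r,\,1/\theta^\star\}.
\]
A MIMO relay can give up a constant factor of the SDR value in exchange for balance.

\begin{Prop}\label{prop:balance}
Consider a MIMO relay network with radiated-power and signal-only constraints. From $\bm W^\star$ one can compute in polynomial time a feasible $\widetilde{\bm W}$ with $\theta(\widetilde{\bm W})\ge\theta^\star/5$ and $\omega(\widetilde{\bm W})\ge1/(\nu+2)$.
\end{Prop}

This leads to the following guarantees.

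\begin{Theorem}\label{thm:mimo}
Consider a MIMO relay network with $M$ users in any number of groups, and $J$ radiated-power or signal-only constraints. From $\bm W^\star$ one can compute in expected polynomial time a feasible $\widehat{\bm w}$ for which the following hold with probability at least $1-2^{-N}$.
\begin{itemize}
\item[a)] In general,
\[
\theta(\widehat{\bm w})\ge\frac{\theta^\star}{30\sqrt{(\nu+2)\,M\ln(8J)}}.
\]
\item[b)] If all constraints are radiated-power constraints, then also
\[
\theta(\widehat{\bm w})\ge\frac{\theta^\star}{144\sqrt{(2+\ln(1+\nu))\,M\ln(8J)}}.
\]
\end{itemize}
\end{Theorem}

Both statements are proved in Appendix~\ref{app:mimo}. Part a) combines Proposition~\ref{prop:balance} with Theorem~\ref{thm:main}. Part b) needs a different repair step, which moves both beamformers together.

\noindent\emph{Remark 3:} If each relay has its own power constraint, then $\nu\le L+1\le J$. Under the hypothesis of part b), the fraction is then $\Omega(1/(\sqrt M\log J))$ for every $G$ and every $\omega$, including $\omega=0$. In \cite{WSPM}, this order is proved for $G=1$ or for $\omega$ bounded away from zero.

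If $G$ or $1/\theta^\star$ is bounded, Theorems~\ref{thm:main}a) and~\ref{thm:mimo}a) give the fraction $\Omega(\max\{1/M,1/\sqrt{M\log J}\})$. This order cannot be improved, even for one group.

\begin{Prop}\label{prop:one}
For all integers $1\le n\le M$, there is a network with one group, $M$ users, $3n$ relays and $\log J=\Theta(n)$ in which $\theta^\star\ge1/3$ and every feasible $\bm w$ has $\theta(\bm w)\le672\,\theta^\star/\sqrt{Mn}$. This holds for both architectures and both kinds of interference temperature constraint.
\end{Prop}

\subsection{Multigroup Multicasting for Distributed Relay Networks}

With diagonal weights, interference between two groups can make the second beamformer nearly useless.

\begin{Prop}\label{prop:dist}
For every $M\ge5$, there is a distributed relay network with four relays, two groups, $M$ users and only a total power constraint in which every feasible $\bm w$ has $\theta(\bm w)\le345\,\theta^\star/(M-4)$.
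\end{Prop}

Propositions~\ref{prop:one} and~\ref{prop:dist} are proved in Appendix~\ref{app:examples}. By Proposition~\ref{prop:dist} and Theorem~\ref{thm:main}a), the worst-case fraction for multigroup distributed relaying is $\Theta(1/M)$. So Theorem~\ref{thm:mimo} has no analogue for this architecture.

\section{Conclusions}\label{sec:concl}

We have determined the worst-case SDR gap of the two-variable fractional QCQP, up to an absolute constant, as a function of $M$, $J$ and $\omega$. Sampling one beamformer and repairing with the other attains it. The balance can be removed from the guarantee for MIMO relays, at the price of a factor $\sqrt\nu$, or $\sqrt{\log(1+\nu)}$ under radiated-power constraints. It cannot be removed for distributed relays without losing the square-root dependence on $M$. It remains open whether a factor depending on $\nu$ is necessary when there are many groups and the SINR is low.

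\appendix

\subsection{Proof of Lemma~\ref{lem:plank} and Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: Proof of Lemma~\ref{lem:plank}.} Let $P=\sum_iq_i$. If $P=0$, return $\bm0$. Otherwise put $\pi_i=3q_i/(4P)+1/(4M)$, so that $\sum_i\pi_i=1$, and define
\[
F(\bm x)=\ln\|\bm x\|^2-\sum_i\pi_i\ln|\bm u_i^H\bm x|^2\ \ge0 .
\]
This function is invariant under scaling. Start from a uniformly random unit vector $\bm x$, for which $\E F=\sum_{a=1}^{d-1}1/a\le1+\ln d$. While some $i$ has $|\bm u_i^H\bm x|^2<\pi_i/3$, form $\bm x'=\bm x+\sqrt{\pi_i}\,\zeta\bm u_i$ with $\zeta$ uniform on the unit circle, and replace $\bm x$ by $\bm x'/\|\bm x'\|$.

By Jensen's formula, $\E\ln|s+t\zeta|=\ln\max\{|s|,|t|\}$. Hence no term $\ln|\bm u_{i'}^H\bm x|^2$ decreases in expectation on passing to $\bm x'$, and the $i$th increases by at least $\ln3$. Also $\E\ln\|\bm x'\|^2\le\ln(1+\pi_i)\le\pi_i$. Each iteration therefore lowers $F$ in conditional expectation by at least $(\ln3-1)/(4M)$. Since $F\ge0$, the expected number of iterations is $O(M\ln(2d))$. At termination, return $2\sqrt P\,\bm x$. Its squared norm is $4P$, and $4P|\bm u_i^H\bm x|^2\ge4P\pi_i/3\ge q_i$.

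\emph{Step 2: The first candidate.} For all $\bm x_1,\bm x_2$ we have
\begin{gather}
\bm W_p^{1/2}\bm x_p\bm x_p^H\bm W_p^{1/2}\preceq\|\bm x_p\|^2\bm W_p,\label{eq:dom}\\
A_i(\bm W_1^{1/2}\bm x_1,\bm W_2^{1/2}\bm x_2)=A_i(\bm W)\big(\alpha_i|\bm u_{i,1}^H\bm x_1|^2+(1-\alpha_i)|\bm u_{i,2}^H\bm x_2|^2\big).\label{eq:sig}
\end{gather}
In line 3 of the algorithm, $\|\bm x_p\|\le1$. By \eqref{eq:dom}, the recorded pair is feasible and its $C_i$ is at most $C_i(\bm W)$. By \eqref{eq:sig}, its $A_i$ is at least $A_i(\bm W)/(4M)$. This proves part a).

\emph{Step 3: The total demand in one trial.} We need two Gaussian facts.

\begin{Lemma}\label{lem:gauss}
Let $\bm x\sim\CN(\bm0,\bm I)$.
\begin{itemize}
\item[1)] Let $Z=\bm x^H\bm B\bm x$, where $\bm B\succeq\bm0$ and $\Tr\,\bm B\le1$. Then $\Pr(Z>\lambda)\le1/(4J)$ and $\E\max\{\lambda,Z\}^2\le9\lambda^2/8$.
\item[2)] Let $F\ge0$ be convex and integrable, and let $\bm u_1,\dots,\bm u_m$ be orthonormal. Then $\E[F(\bm x)\mid|\bm u_a^H\bm x|^2=s_a,\ a\le m]$ is nondecreasing in each $s_a$.
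\end{itemize}
\end{Lemma}

\emph{Proof:} The variable $Z$ is at most a convex combination of unit exponential variables. Jensen's inequality gives $\E e^{Z/2}\le2$ and $\E Z^2\le2$. Thus $\Pr(Z>\lambda)\le2e^{-\lambda/2}=1/(4J)$. Also $\E\max\{\lambda,Z\}^2\le\lambda^2+2\le9\lambda^2/8$, since $\lambda>4$.

For 2), fix the component $\bm x^\perp$ of $\bm x$ orthogonal to $\bm u_a$, and a phase $\zeta$. The function $F(\bm x^\perp+t\zeta\bm u_a)+F(\bm x^\perp-t\zeta\bm u_a)$ is even and convex in $t\in\mathbb R$. It is therefore nondecreasing for $t\ge0$. Now average over $\zeta$ and $\bm x^\perp$. \hfill$\blacksquare$

Assume $\omega>0$, as otherwise part b) is trivial. Fix $i$. The function $\mu_i(\bm x)$ is convex and has the form in Lemma~\ref{lem:gauss}, part 1). For $t\ge0$, put
\[
F_t(\bm x)=(\rho\mu_i(\bm x)-\alpha_it)_+,\qquad \phi(s,t)=\E\big[F_t(\bm x)\ \big|\ |\bm u_{i,1}^H\bm x|^2=s\big].
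\]
Since $F_t$ is convex, $\phi$ is nondecreasing in $s$. The variable $|\bm u_{i,1}^H\bm x|^2$ is a unit exponential, so
\[
\E F_t\ge\int_t^\infty e^{-s}\phi(s,t)\,ds\ge e^{-t}\phi(t,t).
\]
It follows that
\[
(1-\alpha_i)\,\E q_i=\int_0^\infty e^{-t}\phi(t,t)\,dt\le\int_0^\infty\E F_t\,dt=\frac{\rho^2\,\E\mu_i^2}{2\alpha_i}.
\]
Using $2\alpha_i(1-\alpha_i)\ge\omega$ and the choice of $\rho$, we get
\[
\E\sum_iq_i\le\frac{9M\rho^2\lambda^2}{8\omega}=\frac{\lambda}{16}.
\]
By Lemma~\ref{lem:plank} and Markov's inequality, $\Pr(\|\bm y\|^2>\lambda)\le1/4$.

\emph{Step 4: The SINR.} By Lemma~\ref{lem:gauss} and the union bound, $D_j(\bm\xi,\bm0)\le\lambda D_j(\bm W_1,\bm0)$ holds for all $j$ with probability at least $3/4$. So with probability at least $1/2$, these inequalities hold together with $\|\bm y\|^2\le\lambda$.

On this event, consider $\bm w=(\bm\xi,\bm W_2^{1/2}\bm y)$. By \eqref{eq:dom} and the definition of $\mu_i$, we have $D_j(\bm w)\le\lambda$ and $C_i(\bm w)\le\mu_iC_i(\bm W)$. By \eqref{eq:sig} and the definition of $q_i$, we have $A_i(\bm w)\ge\rho\mu_iA_i(\bm W)$. Thus $\bm w/\sqrt\lambda$ is feasible. Since $\lambda\le\mu_i$, it gives user $i$ the SINR
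\[
\frac{A_i(\bm w)}{\lambda+C_i(\bm w)}\ge\frac{\rho\mu_iA_i(\bm W)}{\mu_i(1+C_i(\bm W))}\ge\rho\,\theta(\bm W).
\]
Finally, $\rho=\frac16\sqrt{\omega/(M\ln(8J))}$ and the $N$ trials are independent. This proves part b). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

We divide the coordinates into cells and place users densely in each cell. We then use many constraints to keep the beamformers from giving much power to all cells at once. The underlying effects are known separately: the loss caused by many users \cite{LSTZ}, and the logarithmic loss caused by many constraints \cite{NRT}.

\emph{Step 1: Two finite sets of directions.}

\begin{Lemma}\label{lem:net}
Let $d\in\{2,3\}$ and let $t\ge1$ be real. There is a set $\mathcal U(d,t)$ of at most $t$ unit vectors in $\C^d$ with the following property. For any $\bm x_1,\dots,\bm x_{d-1}\in\C^d$, some $\bm u\in\mathcal U(d,t)$ satisfies $|\bm u^H\bm x_p|^2\le28\,t^{-1/(d-1)}\|\bm x_p\|^2$ for all $p$.
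\end{Lemma}

\emph{Proof:} If $t<d$, any single unit vector works. Otherwise let $q=\lfloor(t/d)^{1/(2d-2)}\rfloor$, and divide $[-1,1]$ into $q$ equal intervals. Take all vectors with one entry equal to $1$ whose other entries have midpoints of these intervals as real and imaginary parts. There are at most $dq^{2d-2}\le t$ of them. Let $\mathcal U(d,t)$ consist of their normalizations.

Choose $\bm z\ne\bm0$ orthogonal to all $\bm x_p$, scaled so that an entry of largest modulus equals $1$. One of the vectors above, say $\bm z'$, has $\|\bm z-\bm z'\|^2\le2(d-1)/q^2$ and $\|\bm z'\|\ge1$. The claim follows from $q^2\ge\frac14(t/d)^{1/(d-1)}$ and $8(d-1)d^{1/(d-1)}\le28$. \hfill$\blacksquare$

We also use a $1/2$-net $\mathcal H_m$ of the unit sphere of $\C^m$. The usual volume argument gives one with at most $5^{2m}$ points. Every $\bm x\in\C^m$ satisfies
\begin{equation}\label{eq:net}
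\|\bm x\|\le2\max_{\bm h\in\mathcal H_m}|\bm h^H\bm x|.
\end{equation}

\emph{Step 2: The instance.} Let $n$ be the largest integer in $[1,M/8]$ for which $n=1$ or $5^{4n}\le J-1$. Then $n=\Omega(\min\{M,\log J\})$. Put
\[
m=\frac{M}{2n}\ge4,\qquad t_2=\max\{1,\sqrt{m\omega}\},\qquad t_1=\frac m{t_2}=\min\{m,\sqrt{m/\omega}\}.
\]
Note that $t_1\ge1$ and $\omega/t_2\le1/t_1$.

Let $d=2n$ and $C_i=0$. Split the coordinates into $n$ cells of size two. If $\bm x,\bm y\in\C^2$ are the parts of $\bm w_1,\bm w_2$ in a cell, a user of type $(\bm u,\bm v,\alpha)$ in that cell has signal $\alpha|\bm u^H\bm x|^2+(1-\alpha)|\bm v^H\bm y|^2$. Each cell contains
\begin{itemize}
\item four \emph{anchor} users, of types $({\bf e}_a,{\bf e}_a,\omega)$ and $({\bf e}_a,{\bf e}_a,1-\omega)$ for $a=1,2$;
\item one user of type $(\bm u,\bm v,1-\omega)$ for each $\bm u\in\mathcal U(2,t_1)$ and $\bm v\in\mathcal U(2,t_2)$.
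\end{itemize}
There are at most $n(4+m)\le M$ users.

Impose the constraint $\|\bm w_1\|^2+\|\bm w_2\|^2\le4n$. If $n\ge2$, also impose $|\bm h^H\bm w_1|^2+|\bm h^H\bm w_2|^2\le2$ for all $\bm h\in\mathcal H_{2n}$. Repeat users and constraints to reach exactly $M$ and $J$.

\emph{Step 3: The two values.} The point $(\bm I,\bm I)$ is feasible for (R2SDR), with value $1$ and balance $\omega$. For any feasible $\bm W$, the signals of the $4n$ anchor users sum to $\Tr\,\bm W_1+\Tr\,\bm W_2\le4n$. Hence $(\bm I,\bm I)$ is optimal and $\theta^\star=1$.

A feasible $\bm w$ has $\|\bm w_1\|^2+\|\bm w_2\|^2\le16$. This follows from the first constraint if $n=1$, and from \eqref{eq:net} otherwise. So some cell has $\|\bm x\|^2+\|\bm y\|^2\le16/n$. By Lemma~\ref{lem:net}, a user in that cell has signal at most
\[
28\left(\frac{\|\bm x\|^2}{t_1}+\frac{\omega\|\bm y\|^2}{t_2}\right)\le\frac{448}{nt_1}.
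\]
Finally,
\[
nt_1=\min\{M/2,\sqrt{Mn/(2\omega)}\}=\Omega\big(\min\{M,\sqrt{M(\log J)/\omega}\}\big),
\]
which proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:balance} and Theorem~\ref{thm:mimo}}\label{app:mimo}

\emph{Step 1: Whitening.} Put $\bm T_p=\bm V_p(\bm R^{(p)})^{1/2}$, which is an invertible change of variables. Define
\[
\bm b_k=\sqrt{P_k}\,\bm R^{-1/2}\bm f_k,\qquad\beta_k=\|\bm b_k\|^2,\qquad\bm K=\sum_k\bm b_k\bm b_k^H .
\]
Then $\bm K\preceq\bm I$ has rank $r$. Also $0<\beta_k\le1$, where positivity follows from $\theta^\star>0$.

Identify an SDR point $\bm W$ with the independent centered circular Gaussian matrices $\bm T_1,\bm T_2$ obtained from $\bm w_p\sim\CN(\bm0,\bm W_p)$. On Hermitian matrices, define
\[
\Phi(\bm Y)=\sum_{p=1}^2\E\big[\bm T_p\bm Y^{(p)}\bm T_p^H\big].
\]
This map is linear in $\bm Y$ and in $\bm W$, and it preserves the semidefinite order. A radiated-power constraint reads $\bm Q_j\bullet\Phi(\bm I)\le1$, and a signal-only constraint reads $\bm Q_j\bullet\Phi(\bm K)\le1$. For user $i$ in group $k$, write $s_i=A_i(\bm W)$ and $n_i=C_i(\bm W)$. Then
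\begin{equation}\label{eq:phi}
s_i=\bm g_i^H\Phi(\bm b_k\bm b_k^H)\bm g_i,\qquad s_i+n_i=\bm g_i^H\Phi(\bm I)\bm g_i,\qquad s_i\le\beta_k(s_i+n_i),
\end{equation}
where the last relation follows from $\bm b_k\bm b_k^H\preceq\beta_k\bm I$.

\emph{Step 2: Proof of Proposition~\ref{prop:balance}.} In this step, $\Phi$, $s_i$ and $n_i$ refer to $\bm W^\star$. Given unit vectors $\bm v_a$ and matrices $\bm F_a\succeq\bm0$, draw independent $\bm t_{p,a}\sim\CN(\bm0,\bm F_a)$ and set $\widehat{\bm T}_p=\sum_a\bm t_{p,a}(\bm v_a^{(p)})^H$. This defines an SDR point $\widehat{\bm W}$ whose two variables each contribute the same map
\[
\widehat\Phi(\bm Y)=\sum_a(\bm v_a^H\bm Y\bm v_a)\bm F_a .
\]
Let $\hat s_i$ and $\hat n_i$ be defined from $\widehat\Phi$ as in \eqref{eq:phi}. We shall choose $\bm v_a$ and $\bm F_a$ so that
\begin{equation}\label{eq:goal}
\widehat\Phi(\bm I)\preceq\Phi(\bm I),\qquad\widehat\Phi(\bm K)\preceq\Phi(\bm K),\qquad\hat s_i\ge s_i/\nu,\qquad\frac{s_i}{3+n_i+2\hat n_i}\ge\frac{\theta^\star}5 .
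\end{equation}
The two choices below are adapted from the square-root measurement \cite{HW} and the pinching inequality \cite{Hayashi} of quantum information theory.

Suppose first that $1/\theta^\star\le r$. For $k=1,\dots,G$, take $\bm v_k=\bm b_k/\sqrt{\beta_k}$ and $\bm F_k=\Phi(\bm b_k\bm b_k^H)$. Then
\[
\widehat\Phi(\bm K)\preceq\widehat\Phi(\bm I)=\Phi(\bm K)\preceq\Phi(\bm I).
\]
Keeping only the $k$th term of $\widehat\Phi(\bm b_k\bm b_k^H)$ gives $\hat s_i\ge\beta_ks_i$. By \eqref{eq:phi}, we have $\beta_k\ge\theta^\star/(1+\theta^\star)=1/\nu$ and $(1-\beta_k)s_i\le n_i$. Hence $\hat n_i\le s_i+n_i-\hat s_i\le2n_i$. The last ratio in \eqref{eq:goal} is therefore at least $s_i/(3+5n_i)\ge\theta^\star/5$.

Suppose next that $1/\theta^\star>r$, so that $\theta^\star<1$. Let $\bm v_1,\dots,\bm v_r$ be orthonormal eigenvectors of $\bm K$ spanning its range, and take $\bm F_a=\Phi(\bm v_a\bm v_a^H)$. Then $\widehat\Phi(\bm I)\preceq\Phi(\bm I)$ and $\widehat\Phi(\bm K)=\Phi(\bm K)$. The Cauchy--Schwarz inequality gives
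\[
\bm b_k\bm b_k^H\preceq r\sum_a|\bm v_a^H\bm b_k|^2\bm v_a\bm v_a^H,
\]
so $\hat s_i\ge s_i/r\ge s_i/\nu$. Since $\hat n_i\le s_i+n_i$, the last ratio in \eqref{eq:goal} is at least $\theta^\star/(3+2\theta^\star)\ge\theta^\star/5$.

Now put $\widetilde{\bm W}=(\bm W^\star+\widehat{\bm W})/3$, whose map is $(\Phi+2\widehat\Phi)/3$. By \eqref{eq:goal} it is feasible, and its SINRs $(s_i+2\hat s_i)/(3+n_i+2\hat n_i)$ are at least $\theta^\star/5$. Each variable carries a share of at least $\hat s_i/(s_i+2\hat s_i)\ge1/(\nu+2)$. This proves Proposition~\ref{prop:balance}.

Applying Theorem~\ref{thm:main}b) to $\widetilde{\bm W}$ proves Theorem~\ref{thm:mimo}a). If $\theta^\star>1$, then $\nu\le2$ and part b) follows from part a). We may therefore assume that $\theta^\star\le1$ and that all constraints are radiated-power constraints. The final algorithm returns the better of the output for part a) and the pair constructed below.

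\emph{Step 3: A repair that moves both beamformers.} From now on, $\Phi$, $s_i$, $n_i$ and $\alpha_i$ refer to $\widetilde{\bm W}$. Put
\[
\bm X=\Phi(\bm I),\qquad\eta_i=\bm g_i^H\bm X\bm g_i=s_i+n_i,\qquad\Lambda=2+\ln(1+\nu),\qquad\rho=(18M\lambda\Lambda)^{-1/2}.
\]
Since $s_i/(1+n_i)\ge\theta^\star/5$ and $\theta^\star\le1$,
\begin{equation}\label{eq:low}
1+\eta_i\le6s_i/\theta^\star .
\end{equation}
Draw the Gaussian pair $(\bm\Xi_1,\bm\Xi_2)$ corresponding to $\widetilde{\bm W}$, and fix the demands
\[
q_i=\rho\mu_i,\qquad\mu_i=\max\Big\{\lambda,\ \eta_i^{-1}\sum_p\|\bm\Xi_p^H\bm g_i\|^2\Big\}.
\]
We look for a solution $\bm T_p=\bm\Xi_p+\bm X^{1/2}\bm H_p$, starting from $\bm H_1=\bm H_2=\bm0$. Write $\|\bm H\|^2=\sum_p\|\bm H_p\|_F^2$. For user $i$ in group $k$, define
\[
\bm z_i=s_i^{-1/2}\big(\bm g_i^H\bm T_1\bm b_k^{(1)},\ \bm g_i^H\bm T_2\bm b_k^{(2)}\big)\in\C^2,\qquad
\bm x_i=\frac{\sqrt{s_i}}{\sqrt{\beta_k}\,\eta_i}\,\bm X^{1/2}\bm g_i .
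\]
The user's signal power is $s_i\|\bm z_i\|^2$. By \eqref{eq:phi}, $\|\bm x_i\|^2=s_i/(\beta_k\eta_i)\le1$.

While some user $i$, in group $k$ say, has $\|\bm z_i\|^2<q_i$, draw $\bm\zeta$ uniformly from the sphere $\|\bm\zeta\|^2=2q_i$ in $\C^2$ and update
\[
\bm H_p\leftarrow\bm H_p+\zeta_p\,\bm x_i(\bm b_k^{(p)})^H/\sqrt{\beta_k},\qquad p=1,2.
\]
This adds $\bm\zeta$ to $\bm z_i$. For a user $i'$ in group $k'$, it adds to the $p$th entry of $\bm z_{i'}$ the number
\[
\zeta_p\,(s_{i'}\beta_k)^{-1/2}\,(\bm g_{i'}^H\bm X^{1/2}\bm x_i)\,(\bm b_k^H\bm b_{k'})^{(p)} .
\]
The coefficients of $\zeta_1$ and $\zeta_2$ have the same modulus. Hence the increment of every $\bm z_{i'}$ is uniform on a sphere centered at the origin of $\C^2=\mathbb R^4$, possibly of radius zero.

By Newton's shell theorem in $\mathbb R^4$, if $\bm\delta$ is uniform on the sphere of radius $t$, then $\E\|\bm z+\bm\delta\|^{-2}=\max\{\|\bm z\|,t\}^{-2}$. Consider the potential
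\[
\Psi=\sum_i\frac{q_i^2}{\|\bm z_i\|^2}.
\]
In an update for user $i$, no term increases in conditional expectation, and the $i$th decreases by at least $q_i/2$. Since $\bm\zeta$ has mean zero, $\|\bm H\|^2$ increases in conditional expectation by at most $2q_i$. Thus $\|\bm H\|^2+4\Psi$ is a nonnegative supermartingale.

Let $\Psi_0$ be the initial potential. Since $q_i\ge\rho\lambda$, the expected number of updates is at most $2\,\E\Psi_0/(\rho\lambda)$. By Fatou's lemma, $\E\|\bm H\|^2\le4\,\E\Psi_0$ at termination.

\emph{Step 4: The initial potential.} Write $(\bm\Xi_1,\bm\Xi_2)$ as a linear image of a standard complex Gaussian vector. Initially, $\|\bm z_i\|^2=\alpha_iE_1+(1-\alpha_i)E_2$, where $E_1,E_2$ are the squared moduli of two orthonormal coordinates of that vector. They are independent unit exponentials.

The function $\mu_i^2$ is convex in the Gaussian vector. By Lemma~\ref{lem:gauss}, $\E[\mu_i^2\mid E_1,E_2]$ is nondecreasing in each argument, whereas $\|\bm z_i\|^{-2}$ is decreasing in each. Chebyshev's association inequality, applied to one variable at a time, gives
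\[
\E\frac{\mu_i^2}{\|\bm z_i\|^2}\le\E\mu_i^2\cdot\E\frac1{\|\bm z_i\|^2}\le\frac{9\lambda^2}8\int_0^\infty\frac{dt}{(1+\alpha_it)(1+(1-\alpha_i)t)} .
\]
Let $\tau\in[1,\nu+1]$ be the ratio of the larger to the smaller of $\alpha_i$ and $1-\alpha_i$. The integral equals $\frac{\tau+1}{\tau-1}\ln\tau$, read as $2$ when $\tau=1$. It is therefore at most $2+\ln\tau\le\Lambda$. Consequently,
\[
\E\Psi_0\le\tfrac98M\rho^2\lambda^2\Lambda=\lambda/16 .
\]
So the expected number of updates is at most $1/(8\rho)$, and $\Pr(\|\bm H\|^2>\lambda)\le1/4$ at termination.

\emph{Step 5: The SINR.} By Step 4 and Lemma~\ref{lem:gauss}, with probability at least $1/2$ we have $\|\bm H\|^2\le\lambda$ and $\sum_p\bm Q_j\bullet\bm\Xi_p\bm\Xi_p^H\le\lambda$ for all $j$. On this event,
\[
\sum_p\bm T_p\bm T_p^H\preceq2\sum_p\bm\Xi_p\bm\Xi_p^H+2\lambda\bm X .
\]
Since $\bm Q_j\bullet\bm X\le1$, the pair $(\bm T_1,\bm T_2)/\sqrt{4\lambda}$ is feasible. Before scaling, user $i$ has signal power at least $\rho\mu_is_i$, and $C_i\le\sum_p\|\bm T_p^H\bm g_i\|^2\le4\mu_i\eta_i$. By \eqref{eq:low}, its SINR after scaling is at least
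\[
\frac{\rho\mu_is_i}{4\lambda+4\mu_i\eta_i}\ge\frac{\rho s_i}{4(1+\eta_i)}\ge\frac{\rho\,\theta^\star}{24}=\frac{\theta^\star}{144\sqrt{\Lambda M\ln(8J)}} .
\]
Take the best feasible result of $N$ independent trials. To have the bounds in a) and b) simultaneously with probability $1-2^{-N}$, run $N+1$ trials of each procedure. \hfill$\blacksquare$

\subsection{Proof of Propositions~\ref{prop:one} and~\ref{prop:dist}}\label{app:examples}

In both examples, users are repeated if necessary to reach exactly $M$.

\emph{Proof of Proposition~\ref{prop:one}.} Take $L=3n$, let $\bm f_1$ be the all-ones vector, and let the source power and all noise powers be $1$. Split the relays into $n$ cells of size three. In each cell, place one user for each channel in $\mathcal U(3,M/n)$, extended by zeros. Give each relay the budget $1$, and let the total budget be $L$. Add $5^{6n}$ primary users with interference limit $1$, whose channels run through $\mathcal H_{3n}$, with repetition if needed. Then $J=5^{6n}+3n+1$.

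Let $\bm V_1$ be diagonal with independent $\CN(0,1/2)$ entries, and let $\bm V_2=\bm0$. Then $\E[\bm V_1\bm R\bm V_1^H]=\bm I$, so this SDR point is feasible. It gives $A_i=C_i=1/2$ for every user. Hence $\theta^\star\ge1/3$.

For any feasible pair, put $\bm t_p=\bm V_p\bm f_1$. Either kind of interference constraint gives $|\bm h^H\bm t_p|\le1$ for all $\bm h\in\mathcal H_{3n}$. By \eqref{eq:net}, $\|\bm t_p\|^2\le4$. So the parts of $\bm t_1,\bm t_2$ in some cell have total squared norm at most $8/n$. By Lemma~\ref{lem:net}, a user in that cell has signal power at most $28\sqrt{n/M}\cdot8/n=224/\sqrt{Mn}$. This is at most $672\,\theta^\star/\sqrt{Mn}$. \hfill$\blacksquare$

\emph{Proof of Proposition~\ref{prop:dist}.} Take $\bm f_1=(1,1,1,1)$, $\bm f_2=(1,1,\jj,\jj)$ and $P_1=P_2=1$. Let every relay and user have noise power $\epsilon=M^{-2}$. Let the total budget be $4(2+\epsilon)$, so that the constraint is $\|\bm w_1\|^2+\|\bm w_2\|^2\le4$.

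In this proof, channels are given before division by $\sqrt\epsilon$. Group 1 has channels $(\bm u,-\jj\bm u)$ for $\bm u\in\{{\bf e}_1,{\bf e}_2\}\cup\mathcal U(2,M-4)$. Group 2 has channels $(\bm u,-\bm u)$ for $\bm u\in\{{\bf e}_1,{\bf e}_2\}$. Write $\bm w_1=(\bm x,\bm x')$ and $\bm w_2=(\bm y,\bm y')$, with parts in $\C^2$. The received powers are
\[
\begin{array}{c|c|c}
\text{group}&\text{signal}&\text{interference from the other source}\\\hline
1&|\bm u^H(\bm x+\jj\bm x')|^2+|\bm u^H(\bm y+\jj\bm y')|^2&|\bm u^H(\bm x-\bm x')|^2+|\bm u^H(\bm y+\bm y')|^2\\
2&|\bm u^H(\bm x-\jj\bm x')|^2+|\bm u^H(\bm y+\jj\bm y')|^2&|\bm u^H(\bm x-\bm x')|^2+|\bm u^H(\bm y-\bm y')|^2
\end{array}
\]
The SDR point with $\bm x=\bm x'\sim\CN(\bm0,\bm I)$ and $\bm w_2=\bm0$ is feasible. It gives every user signal power $2$, no interference and total noise power $3\epsilon$. Hence $\theta^\star\ge2/(3\epsilon)$.

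Now let $\bm w$ be feasible, with $t=\theta(\bm w)>0$. Every signal power is at most $8$, so every interference power is at most $8/t$. Summing over $\bm u={\bf e}_1,{\bf e}_2$ in each group gives $\|\bm y\pm\bm y'\|^2\le16/t$ for both signs. Therefore $\|\bm w_2\|^2\le16/t$.

By Lemma~\ref{lem:net} and $\|\bm x+\jj\bm x'\|^2\le8$, some user in group 1 has signal power at most $224/(M-4)+32/t$. Its noise power is at least $\epsilon$, so
\[
t\epsilon\le\frac{224}{M-4}+\frac{32\epsilon}{t\epsilon}.
\]
This implies $t\epsilon\le224/(M-4)+\sqrt{32\epsilon}\le230/(M-4)$. Hence $t\le345\,\theta^\star/(M-4)$. \hfill$\blacksquare$

\end{document}
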